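# Lossy Likelihoods for Markov Chains of Logarithmic Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lossy likelihood of a distribution $Q$ is the mass $Q(B(X_1^n,D))$ that it gives to the distortion ball around the data. We maximize it over all Markov chains of order $k\sim(\log n)/a$ and determine the almost sure limit of
$$-\frac1n\log\max_Q Q(B(X_1^n,D))$$
for every stationary ergodic source on a finite alphabet and all but at most one value of $a$. The limit is the value of a variational problem with a delay. It equals the rate-distortion function $R(D)$ for large $a$. When $R(D)>0$, it vanishes exactly when $a$ is at most the *largest* entropy rate within distortion $D$ of the source. Under Hamming distortion, lossy maximum likelihood therefore overfits at a smaller order than lossless maximum likelihood, unless the source has full entropy.

## 1 Introduction

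Let $(X_n)_{n\ge1}$ be a stationary ergodic source with finite alphabet $S$ and entropy rate $H$, and let $Q$ be a distribution on sequences from a finite reproduction alphabet $T$. The ideal length of a description of $X_1^n$ to within distortion $D$, using $Q$, is $-\log Q(B(X_1^n,D))$ [9]. Harrison (2003) [4] proved that this length, divided by $n$, epi-converges as a function of $Q$. One of his applications is the convergence of its minimum over all first order Markov chains. Related results for fixed families appear in [5, 6, 11].

Chains of a fixed order cannot reach the rate-distortion function $R(D)$ of a general source, so the order should grow with the sample. We ask how fast it may grow, and what happens when it grows faster. That is, we want the limit of
$$\inf_{\theta\in\Theta_k}-\frac1n\log Q_\theta(B(X_1^n,D)),\qquad k\sim\frac{\log n}{a},\tag{1.1}$$
where $\Theta_k$ indexes the chains of order $k$.

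The lossless version of (1.1) is the empirical conditional entropy $H_k(X_1^n)$. Ornstein and Weiss (1990) [12] showed that the empirical entropy of $k$-blocks is $kH+o(k)$ for $k\le(\log n)/H$; see also [13, Section II.3]. Block entropy is concave in $k$ and at most $\log n$. So the lossless limit is $H$ for $a>H$ and $0$ for $a<H$.

The closest lossy result is due to Jalali and Weissman (2008) [8]. They minimize $H_k(y_1^n)$ plus a multiple of the distortion over all strings $y_1^n$, and recover the rate-distortion curve when $k\to\infty$ and $k=o(\log n)$. The counting argument in their Remark 3 applies as long as $|T|^k\log n=o(n)$. An argument that treats all strings alike cannot go much further, because de Bruijn sequences have $H_k=0$ when $|T|^k\approx n$; see Gagie (2006) [2]. We know of no determination of (1.1) for $a<\log|T|$, where there are more parameters than observations.

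The lossless result suggests a jump from $R(D)$ to $0$ at $a=R(D)$. This is not what happens. The reproduction can spend distortion on making its contexts distinct, and the chain can then memorize it. There are two critical orders, one where overfitting begins and one where it is complete. Between them the best reproductions can have a structure on the scale of $k$ symbols, and do strictly better than time-sharing between ordinary coding and memorization.

As in [12, 13], our almost sure statements come from counting, through the following standard fact.

**Proposition 1.1.** *If $\Omega_n\subset S^n$ are nonrandom and $\limsup_n n^{-1}\log|\Omega_n|<H$, then almost surely (a.s.) $X_1^n\notin\Omega_n$ eventually.*

We recall its proof in the Appendix. Section 2 contains the results and examples, and Sections 3 and 4 contain the proofs.

## 2 Main Results

Logarithms are natural and $\tau:=\log|T|>0$. Let $\rho:S\times T\to[0,\rho_{\max}]$ and put
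$$\rho_n(x_1^n,y_1^n):=\frac1n\sum_{i=1}^n\rho(x_i,y_i),\qquad B(x_1^n,D):=\{y_1^n:\rho_n(x_1^n,y_1^n)\le D\}.$$
We always take $D>D_{\min}:=E\min_y\rho(X_1,y)$. Let $\Theta_k$ be the set of all transition kernels from $T^k$ to $T$. Following [4, Section 2.3.1], $Q_\theta$ is the chain with kernel $\theta$ and uniform initial distribution. Define
$$\Psi_n(\theta,\beta,x_1^n):=-\frac1n\log E_\theta e^{-\beta n\rho_n(x_1^n,Y_1^n)},\qquad \underline L_n(\theta,x_1^n):=\sup_{\beta\ge0}[\Psi_n(\theta,\beta,x_1^n)-\beta D],$$
$$L_n(\theta,x_1^n):=-\frac1n\log Q_\theta(B(x_1^n,D)),\qquad \overline L_n(\theta,x_1^n):=\inf_{y_1^n\in B(x_1^n,D)}-\frac1n\log Q_\theta(y_1^n).$$
Then $\underline L_n\le L_n\le\overline L_n$. The first is the approximate lossy likelihood of [4, Example 2.2.9]. The infimum of the last over $\Theta_k$ is, up to $O(k/n)$, the smallest value of $H_k$ on the ball.

To each stationary pair process $(X_n,Y_n)_{n\ge1}$ whose first component is the source, associate a triple $(d,h,r)$. Here $d=E\rho(X_1,Y_1)$, $h$ is the entropy rate of $Y$, and $r$ is the mutual information rate. Let $\mathcal K$ be the closure of the set of these triples. It is compact, and it is convex because entropy rates are affine. Its points satisfy $0\le r\le h\le\tau$. Independent uniform noise gives a point $(d_0,\tau,0)$. Define
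$$R(D):=\min\{r:(d,h,r)\in\mathcal K,\ d\le D\},\qquad \bar h(D):=\max\{h:(d,h,r)\in\mathcal K,\ d\le D\}.$$
The first is the rate-distortion function [3].

A *schedule* of rational length $\ell\ge1$ consists of a step function $(d,h,r):[0,\ell]\to\mathcal K$, a step function $c$ on $[1,\ell]$ with $0\le c\le h$, and a finite union $F\subset[1,\ell]$ of closed intervals. All jumps and endpoints are rational. Put
$$V(s,t):=\int_{s-1}^s h+\int_s^t c .$$
The schedule is *$a$-admissible* if, for all $1\le s\le t\le\ell$,
$$V(s,t)\ge\int_{s-1}^t r,\tag{2.1a}$$
$$V(s,t)\ge a\quad\text{whenever }t\in F.\tag{2.1b}$$
Its *distortion* is $\ell^{-1}\int_0^\ell d$ and its *rate* is $\ell^{-1}\big(\tau+\int_{[1,\ell]\setminus F}c\big)$. Let $\Gamma(a,D)$ be the infimum of the rate over $a$-admissible schedules with distortion at most $D$.

To interpret this, measure time in units of $k$ symbols. A schedule describes a code in which the last $k$ symbols leave about $e^{c(t)}$ choices for the next one. The code has at most about $e^{kV(s,t)}$ distinct pieces on $[s-1,t]$. Condition (2.1a) asks for enough pieces to cover the source. Condition (2.1b) asks for at least $n\approx e^{ka}$ of them, so that contexts at times in $F$ need not repeat. Symbols at those times can be memorized and cost nothing.

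**Theorem 2.1.** *The function $\Gamma(\cdot,D)$ is nondecreasing, equals $R(D)$ on $(\tau,\infty)$, and is continuous except possibly at $\tau$. Suppose that $(\log n)/k_n\to a\in(0,\infty)$, where $a$ is a continuity point. Then*
$$\operatorname{Prob}\Big\{\lim_{n\to\infty}\inf_{\theta\in\Theta_{k_n}}L_n(\theta,X_1^n)=\Gamma(a,D)\Big\}=1 .$$
*The same holds with $\underline L_n$ or $\overline L_n$ in place of $L_n$.*

No mixing condition is imposed on the source or on the chains. If $\Gamma(\cdot,D)$ jumps at $\tau$, we do not determine the behavior at $a=\tau$.

### 2.1 The two critical orders

Overfitting begins at $a^*(D):=\inf\{a:\Gamma(a,D)=R(D)\}$.

**Theorem 2.2.** *Suppose that $R(D)>0$, and let $-\beta_D$ be the left derivative of $R$ at $D$. Then*
$$\Gamma(a,D)=0\quad\text{if and only if}\quad a\le\bar h(D).\tag{2.2}$$
*Moreover, with both maxima taken over $(d,h,r)\in\mathcal K$,*
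$$\max\{h:\beta_D(d-D)\le R(D)\}\ \le\ a^*(D)\ \le\ \max\{h:\beta_D(d-D)\le R(D)+h-r\}.\tag{2.3}$$

The left side of (2.3) is $\bar h(D+R(D)/\beta_D)$. Since $\bar h$ is concave and eventually equals $\tau$, it increases strictly until it gets there. So if $\bar h(D)<\tau$, there is a nonempty interval $\bar h(D)<a<a^*(D)$ on which the limit lies strictly between $0$ and $R(D)$.

### 2.2 Examples

#### 2.2.1 Example: Hamming distortion

Let $S=T$, $\rho(x,y)=1\{x\ne y\}$, $0<H<\tau$ and $0<D<1$. Mixing the points $(0,H,H)$ and $(d_0,\tau,0)$ gives $\bar h(D)\ge H+D(\tau-H)>H$. For $H<a<\bar h(D)$, lossless maximum likelihood still estimates $H$ correctly, while (1.1) has already collapsed to $0$. If instead $H=\tau$, then $\Gamma(\cdot,D)$ is $0$ up to $\tau$ and $R(D)$ after it.

#### 2.2.2 Example: memoryless sources

If the source is independent and identically distributed (i.i.d.), every stationary pair process has $h\le H(Y_1)$ and $r\ge I(X_1;Y_1)$. Memoryless channels give equality. Raising $h$ and lowering $r$ preserves admissibility. So in the definition of $\Gamma$ and in Theorem 2.2 we need only the single-letter triples $(E\rho(X_1,Y_1),H(Y_1),I(X_1;Y_1))$.

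#### 2.2.3 Example: Bernoulli sources

Take an i.i.d. Bernoulli($p$) source with Hamming distortion and $0<D<p<1/2$. Writing $H_{\rm b}$ for binary entropy,
$$R(D)=H_{\rm b}(p)-H_{\rm b}(D),\qquad \beta_D=\log\frac{1-D}{D},\qquad \bar h(D)=H_{\rm b}\big((p+D)\wedge\tfrac12\big).$$
Also $h-r\le H_{\rm b}(d)$ on $\mathcal K$. Hence, as $D\downarrow0$, the largest $d$ allowed on either side of (2.3) is $(1+o(1))H/\log(1/D)$. This gives
$$a^*(D)-H\sim\frac{H}{\log(1/D)}\log\frac{1-p}{p},\qquad\text{whereas}\qquad\bar h(D)-H\sim D\log\frac{1-p}{p}.$$

A small distortion thus moves the onset of overfitting a long way. For $p=0.2$ and $D=0.01$, the limit is $R(D)$ when $k\sim1.46\log n$, is below $R(D)$ when $k\sim1.63\log n$, and is $0$ when $k\sim1.95\log n$. For comparison, $1/H\approx2.00$ and $1/R(D)\approx2.25$.

Let $\bar h(d_a)=a$. Memorizing the whole reproduction achieves rate $0$ at distortion $d_a$. Time-sharing with an ordinary code achieves the tangent segment from $(d_a,0)$ to the graph of $R$. One might expect this to be optimal.

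**Proposition 2.3.** *For every $0<p<1/2$ and all $a>H$ sufficiently close to $H$, the graph of $\Gamma(a,\cdot)$ lies strictly below the interior of this segment.*

So the delay in (2.1) cannot be ignored. We do not have a closed form for $\Gamma$ between the critical orders.

### 2.3 Application: minimum empirical entropy coding

Let $\Phi(a,\beta)$ be the infimum of rate $+\,\beta\cdot$distortion over $a$-admissible schedules. If $(\log n)/k_n\to a\ne\tau$, then the objective of [8] satisfies
$$\min_{y_1^n}\big[H_{k_n}(y_1^n)+\beta\rho_n(X_1^n,y_1^n)\big]\to\Phi(a,\beta)\quad\text{a.s.}$$
Indeed, the left side is at least $\inf_\theta\Psi_n-o(1)$, so (3.4) below gives the lower bound. Theorem 2.1 for $\overline L_n$, at all rational $D$, gives the upper bound.

## 3 Proof of Theorem 2.1

Monotonicity in $a$ is clear, and the value for $a>\tau$ follows from (4.1) below. The Appendix proves the continuity in $a$, the convexity in $D$, and the identity
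$$\Gamma(a,D)=\max_{\beta\ge0}[\Phi(a,\beta)-\beta D].\tag{3.1}$$
It remains to bound $\inf_\theta\underline L_n$ asymptotically from below by $\Gamma(a',D)$ for $a'<a$, and $\inf_\theta\overline L_n$ from above by $\Gamma(a',D)$ for $a'>a$.

We use a form of the method of types, also proved in the Appendix. Given $\eta>0$, say that $(d,h,r)$ *describes* a set $\mathcal E\subset S^b\times T^b$ if

- $|\rho_b(x,y)-d|\le\eta$ on $\mathcal E$,
- at most $e^{b(h+\eta)}$ strings $y$ occur in $\mathcal E$, and
- each $y$ is paired in $\mathcal E$ with at most $e^{b(H-r+\eta)}$ strings $x$.

**Lemma 3.1.** *Fix $\eta>0$ and a finite set $\mathcal K_0\subset\mathcal K$. There are sets $G_b\subset S^b$ with the following properties, the first three for all large $b$.*

1. *$|G_b|\le e^{b(H+\eta)}$.*
2. *$G_b\times T^b$ is a disjoint union of $e^{o(b)}$ classes, each described by a point of $\mathcal K$.*
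3. *Each $(d,h,r)\in\mathcal K_0$ describes a set in which every $x\in G_b$ is paired with at least $e^{b(h-r-\eta)}$ strings $y$.*
4. *If $b=b_n\to\infty$ and $b_n=o(n)$, then a.s. the fraction of the consecutive $b$-blocks of $X_1^n$ that lie outside $G_b$ tends to $0$.*

Both bounds use fixed integers $m\le M$ and a block length $b$ of order $\log n$. We cut a string of length $n$ into $N:=\lfloor n/(Mb)\rfloor$ *segments* of $M$ blocks each, and a remainder. The blocks of a source segment are $\mathbf x_1,\dots,\mathbf x_M$ and those of a reproduction segment are $\mathbf y_1,\dots,\mathbf y_M$. For $j>m$, the $j$th *context* is $\mathbf u_j:=(\mathbf y_{j-m},\dots,\mathbf y_{j-1})$.

Block $j$ corresponds to the cell $I_j:=[(j-1)/m,j/m]$. If a schedule is constant on each cell, with values $d_j,h_j,r_j,c_j$, then
$$V_{i,j}:=mV\Big(\frac{i-1}m,\frac jm\Big)=\sum_{l=i-m}^{i-1}h_l+\sum_{l=i}^jc_l,\qquad m<i\le j+1.\tag{3.2}$$

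A source segment is *good* if all its blocks lie in $G_b$. A string $x_1^n$ is *typical* if all but at most $\eta N$ of its segments are good. By the lemma, $X_1^n$ is a.s. eventually typical.

The constant $\eta$ is always chosen last, and constants in $O(\eta)$ depend only on $M$ and the alphabets. When we count typical strings, the segments that are not good contribute a factor $e^{NbO(\eta)}$. The remainder, and any labeling of the segments with boundedly many labels, contribute $e^{o(n)}$. By Proposition 1.1, $X_1^n$ a.s. eventually avoids any nonrandom set of size at most
$$\exp\{Nb(MH-\gamma+O(\eta))+o(n)\},\tag{3.3}$$
provided that $\gamma>0$ does not depend on $\eta$ and $\eta$ is small.

### 3.1 Proof: Lower bound

Fix $\beta\ge0$ and $0<a'<a$. By (3.1), it is enough to prove
$$\liminf_{n\to\infty}\inf_{\theta\in\Theta_{k_n}}\Psi_n(\theta,\beta,X_1^n)\ge\Phi(a',\beta)\quad\text{a.s.}\tag{3.4}$$
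Fix $0<\epsilon<1/2$. Choose $m$ with $(a-a')m>2+2\tau$, and let $M:=m\ell$ for an integer $\ell\ge1/\epsilon$. Put $b:=\lceil k_n/m\rceil$, so that $\alpha:=(\log n)/b\to am$. We require $2M\eta\le\epsilon$.

For a reproduction string $y$ and $j>m$, let $N_j(u)$ count the segments with $\mathbf u_j=u$. Let $N_j(u,v)$ count those that also have $\mathbf y_j=v$. For each segment define
$$\hat c_j:=\frac1b\log\frac{N_j(\mathbf u_j)}{N_j(\mathbf u_j,\mathbf y_j)},\qquad w_j:=\frac1b\log\frac{n}{N_j(\mathbf u_j)},\qquad W:=\frac1M\Big(\sum_{j>m}\hat c_j+\beta\sum_{j}\rho_b(\mathbf x_j,\mathbf y_j)\Big).$$
Since $N_{j+1}(\mathbf u_{j+1})\ge N_j(\mathbf u_j,\mathbf y_j)$, we have
$$w_{j+1}\le w_j+\hat c_j.\tag{3.5}$$

**Step 1: reduction to a single string.** We claim that for every $x_1^n$ and $\theta$ there is a $y$ with
$$\frac1N\sum_{\text{segments}}W\le(1+\epsilon)\Psi_n(\theta,\beta,x_1^n)+o(1),\tag{3.6}$$
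where the error is uniform in $x_1^n$ and $\theta$.

We use the following sampling result of Li and El Gamal [10, proof of Theorem 1], which sharpens one of Harsha et al. [7]. Let $p\ll q$ be distributions on a finite set and let $Z_1,Z_2,\dots$ be i.i.d. with law $q$. Then, using independent auxiliary randomness, one can select an index $K$ such that $Z_K$ has law $p$ and $E\log K\le \mathrm{KL}(p\|q)+2$.

Let $\mu(y_1^n)$ be proportional to $Q_\theta(y_1^n)e^{-\beta n\rho_n(x_1^n,y_1^n)}$, so that
$$n\Psi_n=\mathrm{KL}(\mu\|Q_\theta)+\beta nE_\mu\rho_n .$$
Since $mb\ge k_n$, the $Q_\theta$-law of a block given the past is a fixed function $\theta_b(\cdot|u)$ of its context $u$. For each $j>m$ and each $u$, independently draw an i.i.d. list $Z^{j,u}_1,Z^{j,u}_2,\dots$ from $\theta_b(\cdot|u)$. All segments share these lists.

Generate each segment as follows. Draw its first $m$ blocks from their joint law under $\mu$. For $j=m+1,\dots,M$, given the current context $u$, select $\mathbf y_j$ from the list $Z^{j,u}$. The target $p$ is the $\mu$-law of this block given that its context is $u$.

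The context $\mathbf u_j$ is independent of the lists with index $j$. By induction, each pair $(\mathbf u_j,\mathbf y_j)$ has the same law as under $\mu$. So the expected total distortion is at most $nE_\mu\rho_n$. By the chain rule and the convexity of relative entropy, the selected indices satisfy
$$E\sum\log K\le\mathrm{KL}(\mu\|Q_\theta)+2NM .$$

Giving the $K$th entry of each list a probability proportional to $K^{-1-\epsilon}$ defines kernels $q_j(v|u)$. Empirical conditional frequencies maximize the likelihood, so, summing over all segments and all $j>m$,
$$\sum b\hat c_j\le-\sum\log q_j(\mathbf y_j|\mathbf u_j)\le(1+\epsilon)\sum\log K+O(NM).$$
Since $NM=o(n)$, (3.6) holds in expectation, and hence for some $y$.

**Step 2: most segments are regular.** Now let $y$ be arbitrary. In a good segment, let $(d_j,h_j,r_j)$ describe the class of $(\mathbf x_j,\mathbf y_j)$. Call $j>m$ *rare* in this segment if $N_j(\mathbf u_j,\mathbf y_j)\le e^b$. Put $c_j':=h_j$ if $j$ is rare and $c'_j:=\hat c_j$ otherwise. Call a good segment *regular* if, for all $m<i\le j\le M$,
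$$w_j\le\sum_{l=j-m}^{j-1}h_l+(m+1)\eta,\qquad\hat c_j\le h_j+2\eta,\tag{3.7}$$
$$\sum_{l=i-m}^{i-1}h_l+\sum_{l=i}^jc'_l\ge\sum_{l=i-m}^jr_l-\epsilon.\tag{3.8}$$
We show that a.s., for all large $n$ and every $y$, at least $(1-2\epsilon)N$ segments are regular.

Fix $j$ and the classes of the blocks, which can be done in $e^{o(b)}$ ways. There are then at most $e^{b(\sum h_l+m\eta)}$ possible contexts. A context violating the first part of (3.7) occurs in fewer than $ne^{-b(\sum h_l+(m+1)\eta)}$ segments. This accounts for at most $ne^{-b\eta}$ segments. Likewise, among the segments with context $u$, at most $N_j(u)e^{-b\eta}$ have the given classes and violate the second part. So (3.7) fails in $o(N)$ good segments.

Next we count the typical $x_1^n$ for which some $y$ makes (3.8) fail in at least $\epsilon N$ good segments. First record a dictionary of all $(j,u,v)$ with $N_j(u,v)>e^b$, together with $N_j(u,v)$ and $N_j(u)$. It has at most $MNe^{-b}$ entries, each with $n^{O(1)}$ possible values. So there are $e^{o(n)}$ dictionaries.

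For each failing segment, record the offending pair $(i,j)$, the classes, the rare indices, and the integers $\lceil\hat c_l/\eta\rceil$. As $0\le\hat c_l\le\alpha$, there are $e^{o(b)}$ possibilities. Then specify $\mathbf y_{i-m},\dots,\mathbf y_j$ in order. Each of the first $m$ blocks, and each rare block, has at most $e^{b(h_l+\eta)}$ possible values. Any other block appears in the dictionary after its context, with conditional frequency at least $e^{-b\eta\lceil\hat c_l/\eta\rceil}$. It therefore has at most $e^{b(\hat c_l+\eta)}$ possible values.

Finally specify the source blocks. There are at most $e^{b(H-r_l+\eta)}$ choices for $i-m\le l\le j$, and at most $e^{b(H+\eta)}$ for the others. Since (3.8) fails, the source segment has at most $e^{b(MH-\epsilon+2M\eta)+o(b)}$ possible values. Every other good segment has at most $e^{bM(H+\eta)}$. The total is of the form (3.3) with $\gamma=\epsilon^2$, which proves the claim.

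**Step 3: a regular segment gives a schedule.** On $I_j$ use the values $(d_j,h_j,r_j)$ and $c_j:=\min(h_j,c_j'+2\epsilon)$. Let $F$ be the union of the cells with rare index. By (3.7), both $c_j\ge c'_j-2\eta$ and $c_j\ge\hat c_j-2\eta$.

Both sides of (2.1a) are affine on each square or triangle into which the grid cuts $\{1\le s\le t\le\ell\}$. So it is enough to check that $V_{i,j}\ge\sum_{l=i-m}^jr_l$. If $c_l=h_l$ for all $i\le l\le j$, this follows from $h\ge r$. Otherwise some $c_l$ equals $c_l'+2\epsilon$. Then $\sum c_l\ge\sum c'_l+2\epsilon-2M\eta$, and (3.8) gives the inequality.

If $j$ is rare, then $w_j+\hat c_j\ge\alpha-1$. For $m<i\le j$, (3.7) and (3.5) give
$$V_{i,j-1}\ge w_i+\sum_{l=i}^{j-1}\hat c_l-O(\eta)\ge w_j-O(\eta)\ge\alpha-1-\tau-O(\eta).$$
Now $\partial_tV\ge0$ and $\partial_sV\ge-\tau$. So for $t\in I_j$ and $s\le t$ we get $mV(s,t)\ge\alpha-1-2\tau-O(\eta)$. This exceeds $a'm$ for small $\eta$ and large $n$, which proves (2.1b).

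The schedule is therefore $a'$-admissible, and every regular segment has
$$W\ge\Phi(a',\beta)-(\tau+2+\beta)\epsilon .$$
The other segments have $W\ge0$. Combining this with (3.6) and letting $\epsilon\downarrow0$ along a sequence proves (3.4).

### 3.2 Proof: Upper bound

Fix $a'>a$ and an $a'$-admissible schedule with distortion less than $D$. We show that $\limsup_n\inf_\theta\overline L_n$ is a.s. at most its rate. This suffices because $\Gamma(a',\cdot)$ is continuous at $D$.

Choose a multiple $m$ of all the denominators in the schedule with $a'm>a(m+2)$. Put $M:=m\ell$ and $b:=\lfloor k_n/(m+2)\rfloor$. Call $j$ *free* if $I_j\subset F$. Fix a small $\epsilon>0$ and let $z_j:=(1-\epsilon)(h_j-c_j)$ for $j>m$. For $A\subset\{1,\dots,M\}$ write
$$h(A):=\sum_{j\in A}h_j,\qquad r(A):=\sum_{j\in A}r_j,\qquad z(A):=\sum_{j:\{j-m,\dots,j\}\subset A}z_j .$$

Applying (2.1a) to each maximal interval in $A$ gives $z(A)\le(1-\epsilon)(h(A)-r(A))$. Let $\zeta>0$ be smaller than $a'm-a(m+2)$ and than every nonzero $\epsilon z_j$. Then $n\le e^{b(a'm-\zeta)}$ for large $n$, and
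$$h(A)-r(A)-z(A)\ge\zeta\quad\text{if }z(A)>0,\tag{3.9}$$
$$h(A)-z(A)\ge a'm\quad\text{if }\{j-m,\dots,j-1\}\subset A\text{ for some free }j.\tag{3.10}$$
To see (3.10), let $\{i-m,\dots,j'\}$ be the maximal interval of $A$ containing the context. It contributes at least $V_{i,j'}\ge V_{i,j-1}\ge a'm$. The other intervals contribute nonnegative amounts.

Write $g$ and $r_*$ for the values of $h(A)-z(A)$ and $r(A)$ at $A=\{1,\dots,M\}$.

**Step 1: a code for one segment.** The construction is a relative of random trellis source coding [14]. Let $\mathcal E_j$ be the set given by Lemma 3.1(3) for $(d_j,h_j,r_j)$, and let $\mathcal Y_j$ be its projection on $T^b$. A reproduction segment is a *partner* of a source segment if $(\mathbf x_j,\mathbf y_j)\in\mathcal E_j$ for all $j$.

For each $j>m$, declare each pair $(u,v)$ of a context and a block to be *allowed at $j$* with probability $e^{-bz_j}$, all independently. Let $\mathcal C$ consist of the segments in $\prod_j\mathcal Y_j$ whose pairs $(\mathbf u_j,\mathbf y_j)$ are all allowed. Call a good source segment *covered* if it has at least $\Pi:=\frac12e^{b(g-r_*-M\eta)}$ partners in $\mathcal C$. With probability tending to one, the following hold.

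**(C1)** At each $j>m$, every context has at most $e^{b(h_j-z_j+2\eta)}$ allowed successors in $\mathcal Y_j$. Hence $|\mathcal C|\le e^{b(g+2M\eta)}$.

**(C2)** For each free $j$, at most $e^{b(2g-a'm+O(\eta))}$ ordered pairs in $\mathcal C\times\mathcal C$ have the same $j$th context.

**(C3)** At most $e^{b(MH-\zeta+O(\eta))}$ elements of $G_b^M$ are not covered.

In (C1) the number of successors is binomial. The stated bound is at least $e^{b\eta}$ times its mean and at least $e^{2b\eta}$. So the failure probability is doubly exponentially small in $b$, while there are only $e^{O(b)}$ contexts.

For (C2), consider two segments in $\prod_j\mathcal Y_j$ that agree exactly on the blocks in $A$. Both lie in $\mathcal C$ with probability $\exp\{-b(2\sum_jz_j-z(A))\}$. So the expected number of such pairs in $\mathcal C\times\mathcal C$ is at most $e^{b(2g-h(A)+z(A)+2M\eta)}$. Now use (3.10) and Markov's inequality.

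For (C3), let $Z$ be the number of partners in $\mathcal C$ of a given good segment. Then $EZ\ge2\Pi$. Pairs of partners with $z(A)=0$ contribute no covariance, so (3.9) gives
$$\frac{\operatorname{Var}Z}{(EZ)^2}\le\sum_{A:z(A)>0}e^{-b(h(A)-r(A)-z(A)-M\eta)}\le2^Me^{-b(\zeta-M\eta)}.$$
Chebyshev's inequality, Lemma 3.1(1) and Markov's inequality give (C3).

For each large $n$, fix a nonrandom code with these three properties.

**Step 2: an encoding with few repeats.** By (C3) and (3.3), a.s. eventually at most $2\epsilon N$ segments of $X_1^n$ are not covered. An *encoding* of $x_1^n$ is a choice of a partner in $\mathcal C$ for each covered segment. In an encoding, a covered segment is a *repeat* if, for some free $j$, its $j$th context equals that of an earlier covered segment.

We count the typical $x_1^n$ for which every encoding has at least $\epsilon N$ repeats. A string with $N'$ covered segments has at least $\Pi^{N'}$ encodings. So it is enough to count pairs of a string and an encoding with at least $\epsilon N$ repeats, giving each pair the weight $\Pi^{-N'}$.

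Label the segments by kind and specify them in order. For a covered segment, choose the codeword first and then the source segment. The latter can be done in at most $e^{b(MH-r_*+M\eta)}$ ways. By (C1), the weighted contribution of the segment is at most $e^{b(MH+O(\eta))}$.

For a repeat, some free context lies in a known set of size at most $N$. By the Cauchy–Schwarz inequality and (C2), the number of choices for the codeword is then at most
$$M\big(Ne^{b(2g-a'm+O(\eta))}\big)^{1/2}\le e^{b(g-\zeta/2+O(\eta))}.$$
So each repeat saves a factor $e^{-b\zeta/2}$, and the total is of the form (3.3) with $\gamma=\epsilon\zeta/2$.

Thus a.s. eventually $X_1^n$ has an encoding with fewer than $\epsilon N$ repeats. Fill in the other segments arbitrarily and append one more, to get a string $y$ of length $n':=(N+1)Mb>n$. If $\epsilon$ and $\eta$ are small, then $y_1^n\in B(X_1^n,D)$ for large $n$.

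**Step 3: fitting a chain.** Give each $j>m$ and each context $u$ a list of blocks. If $j$ is not free, the list consists of the allowed successors of $u$ in $\mathcal Y_j$. If $j$ is free, it consists of the single block $\mathbf y_j$ of the first covered segment with $\mathbf u_j=u$. Replace empty lists by $T^b$.

Let $q_j(\cdot|u)$ be the equal mixture of the uniform distributions on the list and on $T^b$. For $j\le m$, let $q_j$ be uniform on $T^b$. Under these kernels every block costs at most $b\tau+\log2$ nats. In a covered segment that is not a repeat, a free block costs at most $\log2$, and any other block with $j>m$ costs at most $b(c_j+\epsilon\tau+2\eta)+\log2$. So the cost of $y$ per symbol is at most
$$\xi:=\text{rate}+4\epsilon\tau+2\eta+o(1).$$

The kernels depend on the position in the segment, and we must remove this dependence. Extend $y$ periodically, let $U$ be uniform modulo $n'$, and put $Z_i:=y_{U+i}$ and $J:=U\bmod Mb$. Let $k':=(m+1)b$. Factoring the $q_j$ symbol by symbol, and using that cross entropy dominates entropy, gives $H(Z_0|Z_{-k'}^{-1},J)\le\xi$. Since $k_n\ge k'+b$, stationarity gives
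$$bH(Z_0|Z_{-k_n}^{-1})\le H(Z_0^{b-1}|Z_{-k'}^{-1})\le H(J)+H(Z_0^{b-1}|Z_{-k'}^{-1},J)\le\log(Mb)+b\xi .$$
Let $\theta\in\Theta_{k_n}$ be the conditional law of $Z_0$ given $Z_{-k_n}^{-1}$. Then
$$-\log Q_\theta(y_1^n)\le k_n\tau+n'H(Z_0|Z_{-k_n}^{-1})\le n\xi+o(n).$$
Letting $\epsilon$ and $\eta$ tend to $0$ along a sequence completes the proof of Theorem 2.1.

## 4 Proof of Theorem 2.2

A constant schedule with $c=r$ and $F=\emptyset$ is admissible. Letting $\ell\to\infty$ gives $\Gamma\le R$. If $h\ge a$, a constant schedule with $c=h$ and $F=[1,\ell]$ is also admissible. So $\Gamma(a,D)=0$ for $a\le\bar h(D)$.

For a lower bound, take any $a$-admissible schedule. Working from right to left, cover $F$ by disjoint intervals $(t-1,t]$ with $t\in F$, and call their union $U$. By (2.1b) with $s=t$, the average of $h$ on $U$ is at least $a$. By (2.1a),
$$\ell\cdot\text{rate}\ge V(1,\ell)-\int_Fc\ge\int_0^\ell r-\int_Uh .$$
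The averages of $(d,h,r)$ over $U$ and over its complement lie in $\mathcal K$. Hence
$$\Phi(a,\beta)\ge\min\Big\{\min_{\mathcal K}(r+\beta d),\ \min_{\mathcal K\cap\{h\ge a\}}(r-h+\beta d)\Big\}.\tag{4.1}$$
For $a>\tau$ the second set is empty, and (3.1) gives $\Gamma=R$.

Suppose that $a$ exceeds the right side of (2.3). Then every point with $h\ge a$ has
$$r-h+\beta_Dd>R(D)+\beta_DD=\min_{\mathcal K}(r+\beta_Dd).$$
So (4.1) and (3.1) give $\Gamma(a,D)=R(D)$.

Suppose next that $a$ is less than the left side of (2.3). By continuity of $\bar h$, there is a $d_1$ with $D<d_1<D+R(D)/\beta_D$ and $\bar h(d_1)\ge a$. Then $\Gamma(a,d_1)=0$. If $\Gamma(a,D)=R(D)$, a supporting line of $\Gamma(a,\cdot)$ at $D$ would also support $R$ there. Its slope would be at least $-\beta_D$, so it would be positive at $d_1$. This contradiction completes the proof of (2.3).

Finally, suppose that $\Gamma(a,D)=0$. Fix an integer $q\ge2$ and take an $a$-admissible schedule with distortion at most $D$ and rate at most $q^{-2}$. By concatenating copies (see the Appendix), we may assume that $\ell$ is a multiple of $q$. Cut $[1,\ell]$ into $\ell/q$ intervals $J=[u,v]$ of length at most $q$. Put $\gamma_J:=\int_{J\setminus F}c$, so that $\sum_J\gamma_J\le\ell/q^2$.

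Let $t$ be the last point of $F\cap J$, or $t=u$ if there is none. By (2.1a),
$$\int_t^vr\le V(t,v)\le\tau+\gamma_J .$$
For $u\le s<t$, apply (2.1b) at the first point of $F$ in $[s,t]$. This gives $\int_{s-1}^sh\ge a-\gamma_J$. Integrating in $s$,
$$\int_u^t(a-h)\le\tau+q\gamma_J .$$
If $U'$ is the union of the intervals $[u,t]$, we conclude that
$$\frac1\ell\int_{U'}(a-h)\le\frac{1+\tau}q,\qquad\frac1\ell\int_{[0,\ell]\setminus U'}r\le\frac{1+2\tau}q .$$

Average $(d,h,r)$ over $U'$ and over its complement, and let $q\to\infty$ along a subsequence. We obtain $\lambda\in[0,1]$ and points $(d',h',r')$ and $(d'',h'',r'')$ of $\mathcal K$ with
$$\lambda d'+(1-\lambda)d''\le D,\qquad\lambda(a-h')\le0,\qquad(1-\lambda)r''=0 .$$
One of the two points has positive weight and distortion at most $D$. It cannot be the second, since $R(D)>0$. So $a\le h'\le\bar h(D)$, which proves (2.2).

### 4.1 Proof of Proposition 2.3

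For $H<h<\log2$, define $\delta(h)\in(0,\frac12-p)$ by $H_{\rm b}(p+\delta(h))=h$. Changing each $0$ to a $1$ with probability $\delta(h)/(1-p)$ gives the point
$$(\delta(h),\,h,\,h-v(h))\in\mathcal K,\qquad v(h):=(1-p)H_{\rm b}\Big(\frac{\delta(h)}{1-p}\Big).\tag{4.2}$$
Here $d_a=\delta(a)$. The tangent segment has slope $-\beta$ with $\beta\ge R(d_a)/d_a$. Also $\delta'(a)\ge1/H_{\rm b}'(p)$.

Put $m:=\lceil2a/v(a)\rceil\ge2$. As $a\downarrow H$ we have $v(a)\sim d_a\log(1/d_a)$, so $m=o(1/d_a)$. Hence, for $a$ close to $H$,
$$m<\beta\delta'(a).\tag{4.3}$$

Fix such an $a$ and a small $\epsilon>0$. Define a schedule on the cells $I_j$, with period $m+1$ in $j$, using the points (4.2) and the following values.

| $j\bmod(m+1)$ | $h_j$ | $c_j$ | cell in $F$ |
|---|---|---|---|
| $0$ | $a+(m-1)\epsilon$ | $m\epsilon$ | no |
| $1,\dots,m-1$ | $a-\epsilon$ | $a-\epsilon$ | yes |
| $m$ | $a-\epsilon$ | $0$ | no |

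The last two columns apply for $j>m$. The difference $h_j-c_j$ is $a-\epsilon$ on two cells per period and $0$ on the others. For small $\epsilon$, every $v(h_j)$ is at least $2a/(m+1)$. So over any $q$ consecutive cells,
$$\sum(h_j-c_j)\le2a\Big\lceil\frac q{m+1}\Big\rceil\le(q+m)\min_jv(h_j).$$
This gives (2.1a) at grid points, and hence everywhere.

Since $h(u)-c(u)\le a-\epsilon\le h(u-1)$, we have $V(s,t)\ge\int_{t-1}^th$. For $t\in F$, the interval $[t-1,t]$ contains a whole cell with $j\equiv0$. So the last integral is at least $a$, which is (2.1b).

As the number of periods grows, the rate and the distortion tend to
$$\frac{m\epsilon}{m+1}\qquad\text{and}\qquad d_a-\frac{\delta'(a)\epsilon}{m+1}+O(\epsilon^2).$$
By (4.3), for small $\epsilon$ this point lies strictly below an interior point of the tangent segment. The function $\Gamma(a,\cdot)$ is convex and lies on or below both endpoints. So it lies strictly below the whole interior.

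## A Appendix

*Proof of Proposition 1.1.* Choose $\gamma>0$ with $|\Omega_n|\le e^{n(H-2\gamma)}$ for large $n$, and let $P$ be the law of the source. The event that $X_1^n\in\Omega_n$ and $P(X_1^n)\le e^{-n(H-\gamma)}$ has probability at most $e^{-n\gamma}$. Apply the Borel–Cantelli lemma and the Shannon–McMillan–Breiman theorem. □

### A.1 Convexity and continuity

Concatenate two $a$-admissible schedules, the first of length $\ell$, and set $c=h$ on $[\ell,\ell+1]$. The result is $a$-admissible. Only the case $s\le\ell+1$, $t\ge\ell$ needs checking. There $V(s,t)$ is the sum of $\int_\ell^tc$ and either $V(s,\ell)$ or $\int_{s-1}^\ell h$, according as $s\le\ell$ or not. The latter term is at least $\int_{s-1}^\ell r\ge0$. The former equals $\int_\ell^th$ if $t\le\ell+1$, and equals $V(\ell+1,t)$ if $t\ge\ell+1$. Both parts of (2.1) follow.

The new distortion is the length-weighted average of the old distortions, and the new rate is at most the corresponding average of the rates. Using several copies to equalize the lengths shows that $\Gamma(a,\cdot)$ is midpoint convex. It is also bounded and nonincreasing, so it is convex and continuous on $(D_{\min},\infty)$. A supporting line at $D$ gives (3.1). Since $\Phi(a,\beta)\le\tau+\beta D_{\min}$, the maximum there may be restricted to $\beta\le\tau/(D-D_{\min})$.

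Now replace $(d,h,r,c)$ in an $a$-admissible schedule by $(1-\epsilon)(d,h,r,c)+\epsilon(d_0,\tau,0,\tau)$. The result is $((1-\epsilon)a+\epsilon\tau)$-admissible. Hence
$$0\le\Phi(a',\beta)-\Phi(a,\beta)\le\frac{a'-a}{\tau-a}(\tau+\beta\rho_{\max}),\qquad a<a'\le\tau .$$
So $\Phi(\cdot,\beta)$ and $\Gamma(\cdot,D)$ are continuous on $(0,\tau)$. They are constant on $(\tau,\infty)$, where $F$ must be empty.

### A.2 Types

*Proof of Lemma 3.1.* For a law $\nu$ on $S^\kappa\times T^\kappa$, let
$$\pi(\nu):=\big(E_\nu\rho_\kappa,\ H_\nu(Y)/\kappa,\ I_\nu(X;Y)/\kappa\big).$$
Distances between triples are in the maximum norm, and distances between laws are in total variation. Let $P_\kappa$ be the law of $X_1^\kappa$ and put $\delta:=\eta/5$. Choose $\kappa$ so large that $H(X_1^\kappa)/\kappa\le H+\delta$ and each point of $\mathcal K_0$ is within $\delta$ of $\pi(\nu_0)$ for some $\nu_0$ with first marginal $P_\kappa$.

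Conversely, if $\nu$ has first marginal $P_\kappa$, then $\pi(\nu)$ is within $\delta$ of $\mathcal K$. To see this, apply the channel of $\nu$ independently to consecutive $\kappa$-words of the source, and shift the origin uniformly at random. The resulting stationary process has
$$h-r=H_\nu(Y|X)/\kappa,\qquad h\le H_\nu(Y)/\kappa,\qquad H-r\le H_\nu(X|Y)/\kappa .$$
These relations put $h$ and $r$ within $\delta$ of the corresponding coordinates of $\pi(\nu)$.

Choose $\gamma>0$ so that $\pi(\nu)$ and $H_\nu(X)/\kappa$ change by at most $\delta$ when $\nu$ moves by at most $3\gamma$. Let $G_b$ be the set of strings whose empirical law of overlapping $\kappa$-words is within $\gamma$ of $P_\kappa$.

Cut $\{1,\dots,b\}$ into stretches of length $\kappa\lfloor\sqrt b\rfloor$ and a remainder. A *parsing* chooses one of $\kappa$ offsets in each stretch, and takes $\lfloor\sqrt b\rfloor-1$ consecutive disjoint words starting there. There are $e^{o(b)}$ parsings, and each omits $o(b)$ symbols. With independent uniform offsets, the empirical law of the parsed words has mean within $o(1)$ of the overlapping empirical law, and has variance $o(1)$, uniformly in the string. So for each $x\in G_b$ we can fix a parsing whose empirical law is within $2\gamma$ of $P_\kappa$.

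Classify $(x,y)\in G_b\times T^b$ by the parsing of $x$ and the joint type $\nu$ of the parsed words. There are $e^{o(b)}$ classes, and $\rho_b=E_\nu\rho_\kappa+o(1)$ on each. Up to factors $e^{o(b)}$, the standard type counts [1, Chapter 2] show that in a class

- at most $e^{bH_\nu(X)/\kappa}$ strings $x$ and at most $e^{bH_\nu(Y)/\kappa}$ strings $y$ occur,
- each $y$ is paired with at most $e^{bH_\nu(X|Y)/\kappa}$ strings $x$, and
- each $x$ that occurs is paired with at least $e^{bH_\nu(Y|X)/\kappa}$ strings $y$.

Each such $\nu$ is within $2\gamma$ of a law with first marginal $P_\kappa$. So $H_\nu(X)/\kappa\le H+2\delta$, and $\pi(\nu)$ is within $2\delta$ of $\mathcal K$. This proves (1) and (2). For (3), take the union of the classes whose type is within $3\gamma$ of $\nu_0$. Rounding the channel of $\nu_0$ shows that every $x\in G_b$ occurs in one of them.

For (4), fix $b_0$. Let $f(x_1^{b_0})$ be the distance from the overlapping empirical law of $x_1^{b_0}$ to $P_\kappa$. The corresponding distance for a $b$-block is at most the average of $f$ over its $b_0$-windows, plus $O(b_0/b)$. By Markov's inequality and the ergodic theorem, the upper limit of the fraction in (4) is a.s. at most $Ef(X_1^{b_0})/\gamma$. By ergodicity, this tends to $0$ as $b_0\to\infty$. □
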